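\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}

\title{An Elementary Proof of the Weak-Noise Bounds for\\
Parameter Estimation from Noisy Chaotic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter is encoded in the initial state of a piecewise linear chaotic
system, whose output is sent over $n$ uses of a Gaussian channel of capacity
$C$. Merhav showed that, at high SNR and with a vanishing probability of
anomaly, the state sequence cannot give a worst-case weak-noise accuracy
exponentially better than $e^{-n(C-\mu)}$, where $\mu=\frac12\ln(\pi e/6)$,
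whereas the itinerary sequence can approach $e^{-nC}$. We give short,
self-contained proofs of both statements. The lower bound follows from one
pointwise inequality for the Gaussian density, with no signal locus and no tube
packing. It holds at every SNR $\gamma$ once $2(1+\gamma)^{-1/3}$ is added to
$C-\mu$, for every map from parameters to initial states, and without regularity
assumptions on the anomaly events. When the system is fixed and the initial
state is the parameter itself, a two-point argument shows that the worst-case
weak-noise cost of the state sequence does not even tend to zero.
\end{abstract}

\section{Introduction}

The subject of this note is the transmission of a parameter $\theta\in[0,1]$
over the Gaussian channel
\begin{equation}
\label{channel}
Y_t=u_t(\theta)+Z_t,\qquad t=1,\ldots,n,
\end{equation}
where the $Z_t$ are independent $\calN(0,\sigma^2)$ variables and the input has
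a power budget $Q$. Logarithms are natural, and we write
\[
\gamma=\frac{Q}{\sigma^2},\qquad C=\frac12\ln(1+\gamma),\qquad
\mu=\frac12\ln\frac{2\pi e}{12}\approx0.1765 .
\]

A nonlinear modulator can make the estimation error exponentially small in $n$,
at the price of occasional gross errors, called anomalies or outages
\cite[Chap.~8]{WJ65}. K\"oken, G\"und\"uz and Tuncel \cite{KGT17} and Merhav
\cite{M19} formalized this trade-off. The designer declares an outage event of
small probability, and is charged the expected error cost on its complement.
This charge is called the weak-noise cost.

Chaotic systems are natural modulators, because they amplify small changes in
the initial state \cite{CW98}. Their limitations have also been studied. Kay
\cite{Kay95} showed that the maximum likelihood estimator is inconsistent for a
one-dimensional chaotic signal. Lalley \cite{L99} showed that orbits of
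hyperbolic systems cannot be recovered consistently in Gaussian noise. Hen and
Merhav \cite{HM04} bounded the threshold SNR in terms of the Lyapunov exponent.

Merhav \cite{M23} studied the weak-noise cost of a class of piecewise linear
chaotic systems. His main result concerns a vanishing outage probability and
has two parts. Let $e^{-n\zeta(a)}$ be the exponential order of the cost of an
error $e^{-na}$. First, if the state sequence is transmitted, the exponent of
the weak-noise cost is at most $\zeta(C-\mu)$, up to a term that vanishes as
$\gamma\to\infty$. Second, if the itinerary sequence is transmitted instead,
exponents arbitrarily close to $\zeta(C)$ are attainable. The only earlier proof
of the first part that we know is the one in \cite{M23}. It imports from
\cite{M19} a bound in terms of the length of the signal locus, estimates this
length from the dynamics, and bounds it by packing a tube into a typical set.
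It then restricts the alphabet size in order to verify a continuity assumption.

We show that none of these steps is needed. An accurate estimator yields many
disjoint decision regions. When the noise is not unusually small, all the output
densities lie below one function, whose integral limits the number of regions.
This is the whole proof of Theorem~\ref{lower}. For the second part
(Theorem~\ref{upper}), we note that every finite word is an itinerary, and we
prove the required coding statement directly.

The tools are classical, and the contribution is to show that they suffice. The
reduction of estimation to a test among many hypotheses is due to Ziv and Zakai
\cite{ZZ69}. It was used with exponentially many hypotheses in \cite{M12}, where
it is also observed that strong converses carry over to estimation.
Lemma~\ref{packing} is a strong converse in the manner of Wolfowitz \cite{W57}.
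Its comparison function, flat with Gaussian tails, has the shape used for
peak-limited channels by McKellips \cite{McK04} and by Thangaraj, Kramer and
B\"ocherer \cite{TKB17}. Proposition~\ref{floor} is an elementary instance of
the obstruction in \cite{L99}. Theorem~\ref{upper} follows the
quantize-and-code plan of \cite{KGT17,M23}, with Shannon's threshold decoder
\cite{S57}.

Section~\ref{setting} fixes the model, and Section~\ref{properties} lists three
facts about the dynamics. Sections~\ref{lowerbound} and~\ref{itinerary} prove
the two parts of the result. Section~\ref{memory} treats systems with memory.

\section{The Communication Setting}
\label{setting}

Fix an integer $r\ge2$ and a probability vector $P=(p(0),\ldots,p(r-1))$ with
positive entries, and put $F(x)=\sum_{x'<x}p(x')$. An initial state
$s_0\in[0,1]$ generates the \emph{itinerary} $x_1,x_2,\ldots$ and the
\emph{states} $s_1,s_2,\ldots$ by
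\begin{equation}
\label{recursion}
F(x_t)\le s_{t-1}<F(x_t+1),\qquad s_t=\frac{s_{t-1}-F(x_t)}{p(x_t)},
\end{equation}
with $x_t=r-1$ if $s_{t-1}=1$. The transmitter sets $s_0=\psi(\theta)$ for some
map $\psi:[0,1]\to[0,1]$, which may depend on $n$. The basic choice in
\cite{M23} is $\psi(\theta)=\theta$. There are two ways to feed the channel
\eqref{channel}:
\[
\text{the \emph{state signal} }\ u_t=\sqrt{12Q}\,\bigl(s_t-\tfrac12\bigr),
\qquad
\text{the \emph{itinerary signal} }\ u_t=c(x_t),
\]
where $c$ is a real function with $\sum_xp(x)c^2(x)\le Q$.

The receiver uses a measurable estimator $\varphi:\R^n\to\R$. To each $\theta$
the designer assigns a measurable set $\calO_n(\theta)$ of noise vectors,
subject to
\begin{equation}
\label{outage}
\sup_\theta\Pr\{Z^n\in\calO_n(\theta)\}\le\epsilon_n<1 .
\end{equation}
An outage exponent $\alpha$ corresponds to $\epsilon_n=e^{-\alpha n}$. Given an
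even convex function $\rho$ with $\rho(0)=0$, the weak-noise cost and its
exponent are
\[
D_n=\sup_\theta\E\bigl\{\rho(\varphi(Y^n)-\theta)\bigm|
Z^n\notin\calO_n(\theta)\bigr\},\qquad
\mathcal{E}=\limsup_{n\to\infty}\Bigl(-\frac1n\ln D_n\Bigr).
\]

Whenever we speak of exponents we assume, as in \cite[Assumption~A.1]{M23}, that
$-\frac1n\ln\rho(e^{-na})\to\zeta(a)\in(0,\infty)$ for every $a>0$. Since $\rho$
is nondecreasing on $[0,\infty)$, placing $\delta$ between $e^{-k-1}$ and
$e^{-k}$ gives
\begin{equation}
\label{zeta}
\lim_{\delta\downarrow0}\frac{\ln\rho(\delta)}{\ln\delta}=\zeta(1),
\qquad\text{and hence}\qquad \zeta(a)=a\,\zeta(1).
\end{equation}
Assumptions A.2 and A.3 of \cite{M23}, on the continuity of the modulator and
the shape of the outage events, will not be used.

\section{Three Properties of the Dynamical Systems}
\label{properties}

\noindent
1.~\emph{The state signal lies in a cube.} By \eqref{recursion}, every $s_t$ is
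in $[0,1]$. Each coordinate of the state signal therefore lies in
$J=[-\sqrt{3Q},\sqrt{3Q}]$, an interval of length $\sqrt{12Q}$.

\medskip\noindent
2.~\emph{Two initial states give the same state signal.} Both $s_0=0$ and
$s_0=p(0)$ lead to $s_1=0$, and then $s_t=0$ for all $t\ge1$.

\medskip\noindent
3.~\emph{Every word is an itinerary.} Given $x_1,\ldots,x_n$, put $s_n=0$ and
$s_{t-1}=F(x_t)+p(x_t)s_t$ for $t=n,\ldots,1$. By backward induction,
$s_{t-1}\in[F(x_t),F(x_t+1))\subseteq[0,1)$. Thus \eqref{recursion} holds, and
the itinerary of $s_0$ begins with the given word.

\section{The Lower Bound on the Weak-Noise Cost}
\label{lowerbound}

Define
\[
\beta=(1+\gamma)^{-1/3},\qquad R^*=C-\mu+2\beta .
\]
Here $0<\beta<1$, and $R^*>0$ because $C=-\frac32\ln\beta\ge\frac32(1-\beta)$.

\begin{theorem}
\label{lower}
Let the state signal be transmitted, and let $M=\lceil ne^{nR^*}\rceil$. For
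every $\gamma>0$, $n$, $r$, $P$, $\psi$, every estimator, and all outage events
satisfying \eqref{outage},
\begin{equation}
\label{main}
D_n\ge\Bigl(1-\epsilon_n-\frac{3}{n\beta^2}\Bigr)\,\rho\Bigl(\frac1{2M}\Bigr).
\end{equation}
In particular, if $\limsup_n\epsilon_n<1$, then
$\mathcal{E}\le\zeta\bigl(C-\mu+2(1+\gamma)^{-1/3}\bigr)$.
\end{theorem}

The correction $2\beta$ is an explicit form of the vanishing high-SNR term that
appears in the derivation in \cite{M23} and is dropped from its final display.
The proof rests on the following count.

\begin{lemma}
\label{packing}
For any $M$ vectors $u^n[1],\ldots,u^n[M]\in J^n$ and disjoint measurable sets
$B_1,\ldots,B_M\subseteq\R^n$,
\[
\frac1M\sum_{i=1}^M\Pr\{u^n[i]+Z^n\in B_i\}\le
\frac{2}{n\beta^2}+\frac{e^{nR^*}}{M}.
\]
\end{lemma}

\begin{proof}
The variable $\|Z^n\|^2/\sigma^2$ has mean $n$ and variance $2n$. By Chebyshev's
inequality, $\|Z^n\|^2\ge(1-\beta)n\sigma^2$ except with probability at most
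$2/(n\beta^2)$.

Let $d(y)$ be the distance from $y\in\R$ to $J$. Suppose that $u^n\in J^n$ and
$\|y^n-u^n\|^2\ge(1-\beta)n\sigma^2$. We also have
$\|y^n-u^n\|^2\ge\sum_td^2(y_t)$. Averaging these two bounds with weights
$1-\beta$ and $\beta$ shows that the output density satisfies
\[
\frac{e^{-\|y^n-u^n\|^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}}\le\prod_{t=1}^ng(y_t),
\qquad
g(y)=\frac{1}{\sqrt{2\pi\sigma^2}}
\exp\Bigl\{-\frac{(1-\beta)^2}{2}-\frac{\beta d^2(y)}{2\sigma^2}\Bigr\}.
\]
Hence $\Pr\{u^n[i]+Z^n\in B_i\}\le2/(n\beta^2)+\int_{B_i}\prod_tg(y_t)\,\dd y^n$.
The sets are disjoint, so these integrals sum to at most $(\int g)^n$. Finally,
$g$ is constant on $J$ and has two half-Gaussian tails. Using
$\sqrt\gamma\le e^C$ and $\beta^{-1/2}=\beta e^C$, we get
\[
\int g=e^{-(1-\beta)^2/2}\Bigl(\sqrt{\frac{6\gamma}{\pi}}+\frac1{\sqrt\beta}\Bigr)
\le e^{\beta-1/2}\,e^C\sqrt{\frac6\pi}\,(1+\beta)\le e^{R^*}.\qedhere
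\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The conditional mean of a nonnegative variable is at least its integral over the
conditioning event. So, for every $\theta$ and $\delta>0$,
\begin{equation}
\label{markov}
D_n\ge\rho(\delta)\bigl(\Pr\{|\varphi(Y^n)-\theta|\ge\delta\}-\epsilon_n\bigr).
\end{equation}
Take $\delta=1/(2M)$ and $\theta_i=(2i-1)\delta$ for $i=1,\ldots,M$. The sets
$B_i=\{y^n:|\varphi(y^n)-\theta_i|<\delta\}$ are disjoint. By Property~1 and
Lemma~\ref{packing}, some $i$ satisfies
\[
\Pr\{u^n(\theta_i)+Z^n\in B_i\}\le\frac2{n\beta^2}+\frac1n\le\frac3{n\beta^2}.
\]
Now \eqref{markov} at $\theta_i$ gives \eqref{main}, and \eqref{zeta} gives the
exponent.
\end{proof}

For the basic modulator, two hypotheses already give a stronger conclusion.

\begin{proposition}
\label{floor}
Let the state signal be transmitted with $s_0=\theta$. For every $\gamma>0$ and
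$n$, every estimator, and all outage events satisfying \eqref{outage},
\[
D_n\ge\bigl(\tfrac12-\epsilon_n\bigr)\,\rho\bigl(p(0)/2\bigr).
\]
In particular, if $P$ is fixed and $\epsilon_n\to0$ at any rate, then
$\mathcal{E}\le0$.
\end{proposition}

\begin{proof}
By Property~2, $Y^n$ has the same law under $\theta=0$ and $\theta=p(0)$. The
estimate cannot be at distance less than $\delta=p(0)/2$ from both values. For
one of them, the probability in \eqref{markov} is therefore at least $\frac12$.
\end{proof}

\noindent\emph{Discussion.} Sending $s_0$ as well does not remove this floor.
The two signals then differ in one coordinate, by $p(0)\sqrt{12Q}$. The error
probability of the optimal binary test replaces $\frac12$ by
$\Pr\{\calN(0,1)>p(0)\sqrt{3\gamma}\}$, which still does not depend on $n$.
Thus, for a fixed system with $s_0=\theta$, every exponentially decaying lower
bound holds, at every SNR and for every outage exponent $\alpha>0$. The constant
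$\mu$ matters only when $\psi$ or the system is redesigned, and
Theorem~\ref{lower} covers that case. It applies to every $\alpha>0$, although,
like the final bound of \cite{M23}, its exponent does not improve with $\alpha$.

On the way to that bound, \cite{M23} obtains the restriction $r\le e^{C-\mu}$ at
high SNR, by requiring the $r^n$ linear pieces of the signal locus to be
separated by the receiver. Some such requirement is necessary, since empty
outage events satisfy \eqref{outage} for every $r$. Our proofs need no
restriction on $r$, but Lemma~\ref{packing} also gives this implication. If
$M=r^n$ state signals can be distinguished with error probability bounded away
from one as $n\to\infty$, then $\ln r\le C-\mu+2\beta$.

\section{Transmitting the Itinerary Signal}
\label{itinerary}

\begin{theorem}
\label{upper}
Let $\gamma>0$ and $0<R<C$. There exist $r$, $P$ and $c$, with
$\sum_xp(x)c^2(x)\le Q$, such that the following holds for the itinerary signal.
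For all large $n$ there are a map $\psi$, an estimator and outage events for
which $\|u^n(\theta)\|^2\le nQ$ for all $\theta$, $\epsilon_n\to0$, and
\[
D_n\le\rho(e^{-nR}).
\]
In particular, $\mathcal{E}\ge\zeta(R)$.
\end{theorem}

\begin{proof}
\emph{The alphabet.} Fix $R'\in(R,C)$. Let $W\sim\calN(0,Q)$ and
$Z\sim\calN(0,\sigma^2)$ be independent, and define
\[
\ell(w,y)=C+\frac{y^2}{2(Q+\sigma^2)}-\frac{(y-w)^2}{2\sigma^2}.
\]
Then $e^{\ell(w,y)}$ is the density of $w+Z$ at $y$ divided by the density of
$W+Z$ at $y$. Hence $\E e^{\ell(W,y)}=1$ for every $y$. Also,
$\E\ell(W,W+Z)=C$.

Let $V$ be $W$ rounded toward zero to the grid $\{k/m:k\in\mathbb{Z},\
|k|\le m^2\}$. Then $\E V^2<Q$, and $V\to W$ in mean square as $m\to\infty$.
Since $\ell$ is a quadratic polynomial, we can fix $m$ so that
$\E\ell(W,V+Z)>R'$. Let $c(0),\ldots,c(r-1)$ be the grid points, and put
$p(x)=\Pr\{V=c(x)\}>0$.

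\emph{The code.} Let $M=\lceil e^{nR}\rceil$. Draw $2M$ independent vectors
$W^n[j]$ with independent $\calN(0,Q)$ entries, and round them to codewords
$V^n[j]$. The receiver lists all $j$ with $\sum_t\ell(W_t[j],Y_t)>nR'$. When
$V^n[i]$ is sent, declare a failure if $\|V^n[i]\|^2>nQ$ or the list is not
$\{i\}$.

By the weak law of large numbers, with probability tending to one the energy
constraint holds and $i$ is listed. For $j\ne i$, the vector $W^n[j]$ is
independent of $Y^n$, so Markov's inequality and $\E e^{\ell(W,y)}=1$ show that
$j$ is listed with probability at most $e^{-nR'}$. The failure probability
$\eta_n$, which is the same for all $i$, is thus at most $o(1)+2Me^{-nR'}\to0$.

Fix a draw whose failure probability, averaged over $i$, is at most $\eta_n$.
Keep its best $M$ indices, and relabel so that they are $1,\ldots,M$. Each fails
with probability at most $2\eta_n$. Once $2\eta_n<1$, each retained codeword
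also obeys the energy constraint, since otherwise it would always fail.

\emph{The modulator.} Partition $[0,1]$ into $M$ intervals of length $1/M$. By
Property~3, some initial state has itinerary signal $V^n[i]$. Let $\psi$ map the
$i$th interval to that state. The estimate is the midpoint of the $i$th interval
if the list is $\{i\}$ with $i\le M$, and is $0$ otherwise. For $\theta$ in the
$i$th interval, let $\calO_n(\theta)$ be the event that the list is not $\{i\}$.
Its probability is at most $2\eta_n$, and outside it the estimation error is at
most $1/(2M)\le e^{-nR}$.
\end{proof}

Theorems~\ref{lower} and~\ref{upper} together give the separation in \cite{M23}.
If $\gamma\ge1500$, then $2\beta<\mu$, so $R^*<C$. At such SNRs, and with
$\epsilon_n\to0$, the itinerary signal attains a strictly larger exponent than
any state signal, even if both may use an arbitrary $\psi$. Against a fixed
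system with $s_0=\theta$, Proposition~\ref{floor} gives the separation at every
SNR.

\section{Systems with Long-Range Memory}
\label{memory}

The model is extended in \cite{M23} by replacing $p(\cdot)$ at time $t$ with a
conditional distribution $p_t(\cdot\,|\,x_1,\ldots,x_{t-1})$, and $F$ with the
corresponding cumulative sums. The states still lie in $[0,1]$. This is the only
feature of the dynamics used in Theorem~\ref{lower}, so that theorem holds
unchanged. If the conditional probabilities are positive, the initial states $0$
and $p_1(0)$ again give $s_t=0$ for all $t\ge1$, so Proposition~\ref{floor}
holds with $p_1(0)$ in place of $p(0)$. The systems of Theorem~\ref{upper}
belong to this larger class, and the separation therefore persists.

\end{document}
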